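# The "Consecutive Complete–$S$" PICOD Problem with Messages of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pliable Index CODing (PICOD), each user must recover some message that it does not already have. Liu and Tuninetti showed that the complete–$[s_{\min}:s_{\max}]$ PICOD with $m$ messages has optimal length $\min\{s+1,u\}$, where $s=s_{\max}$ and $u=m-s_{\min}$, provided the message size can be chosen freely. This paper fixes the message size at $k$ bits. Codes may be nonlinear, and the probability that some user errs must be below $1/2$. In the window $u<s\le(1+2^{-200k})u$ we find the optimal length exactly. It is $s$, unless there is a single side information size and $u$ is odd, in which case it is $\lceil m/2\rceil-1$. We deduce a dichotomy for all parameters: the length $\min\{s+1,u\}$ either is attained with one-bit messages or needs messages of $\Theta(\log m)$ bits, and we say which. Finally, for one-bit messages, when every user misses a fixed number $u$ of messages and $m\to\infty$, the optimal length is $(u/2)\log_2m+O(1)$ for even $u$, but only $\lfloor u/3\rfloor\log_2m+O(1)$ for odd $u$.

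## I. Introduction

In index coding [1], a sender broadcasts to users who each hold some of its $m$ messages and request another. In PICOD [2], the code designer also decides which new message each user gets. The complete–$S$ PICOD has one user for every side information set whose size lies in $S$.

For $S=[s_{\min}:s_{\max}]$, write
$$s:=s_{\max},\qquad u:=m-s_{\min}.$$
Thus a user knows at most $s$ messages and misses at most $u$. Liu and Tuninetti [3] proved that the optimal length is $\min\{s+1,u\}$. The value $s+1$ is attained without coding. The value $u$ is attained by an MDS code, whose alphabet grows with $m$.

A user, however, does not need all $u$ of its missing messages. The converse in [3] leads to "block covers," which are much less rigid than MDS codes. It is therefore natural to ask whether pliability lets short messages attain the length $u$, and what the optimal length is when it does not.

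**Past Work on PICOD.** The formula $\min\{s+1,u\}$ was proved for linear codes in [2] and for all codes in [3], and was extended to multiple requests in [4]. These results optimize over the alphabet. Song and Fragouli [5, App. C] observed that a linear code of length two for users missing one or two messages needs a field of size at least $m-1$. Ong and Vellambi [6] studied finite alphabets in a model where the decoded index may depend on the message values.

**Past Work on Forbidden Distances.** For even $u$, let $R_u(m)$ be the least redundancy of a binary linear code of length $m$ with no word of weight $u$. This is a lower bound on the length of binary linear codes for the complete–$\{m-u\}$ PICOD. Enomoto, Frankl, Ito and Nomura [7] found $R_u(m)$ for $m\le2u$. Sidorenko [8] showed that $R_u(2u+1)=u+1$, and that $R_u(2u+2)=u+2$ when $4\mid u$. These give the binary linear case of our Theorem 1 at those two points. He also showed that $R_u(2u+2)=u+1$ when $u\equiv2\pmod4$, so one forbidden weight cannot yield Theorem 1 in general.

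For fixed even $u$, it is known that $R_u(m)=(u/2)\log_2m+O(1)$ [9], and the same order holds for nonlinear codes (see [10]). The even case of our Theorem 3 follows from this. For odd $u$, forbidding one distance costs only a parity bit, so these results give essentially no converse.

**Contributions.** We obtain three results for arbitrary codes.

- For every message size, we find the exact optimal length in a window of linear width just beyond the critical case of [3]. There, coding saves exactly one transmission over sending $s+1$ messages uncoded, apart from one parity exception.
- For every consecutive $S$, we determine up to a constant factor the message size needed to attain the length in [3].
- For one-bit messages, we find the optimal length up to an additive constant when users miss a bounded number of messages. Here $S$ need not be consecutive.

Block covers and dummy messages are taken from [3], and the tools in Section III-C are classical. The main new step is the proof of Proposition 1, which builds a side information set of exactly the required size from which nothing can be decoded.

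**Paper Organization.** Section II gives the model, Section III the results and their proofs, and Section IV concludes. The auxiliary claims are proved in the Appendix.

## II. System Model

**Notation.** We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $q=2^k$ and $\Sigma=\mathrm{GF}(q)$.

**System Model.** The messages $w_1,\dots,w_m$ are independent and uniform on $\Sigma$. For a nonempty $S\subseteq[0:m-1]$, there is one user for each $A\subset[m]$ with $|A|\in S$. A code consists of:

- an encoder $\Sigma^m\to\{0,1\}^L$;
- for each user $A$, an index $d_A\notin A$ and a decoder that estimates $w_{d_A}$ from the codeword and $(w_a)_{a\in A}$.

Fix $\epsilon\in[0,1/2)$. A code is *valid* if the probability that at least one user errs is at most $\epsilon$. This is the joint error criterion of [4]. The *length* of the code is $L/k$, and $\ell_k$ denotes the least length of a valid code for the given $k$. All our constructions have zero error.

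## III. Main Results

**Theorem 1.** Let $k\ge1$, let $S=[s_{\min}:s_{\max}]$, and suppose that $u<s\le(1+2^{-200k})u$. Then
$$\ell_k=\begin{cases}\lceil m/2\rceil-1&\text{if }|S|=1\text{ and }u\text{ is odd},\\ s&\text{otherwise.}\end{cases}$$
Linear codes attain this length. $\square$

**Theorem 2.** For $S=[s_{\min}:s_{\max}]$, let $k^*$ be the least $k$ for which a valid code of length $\min\{s+1,u\}$ exists. Then $k^*=1$ in each of the following cases:

1. $s\le u$;
2. $u=1$;
3. $|S|=1$, $u$ is odd and $s\le u+2$.

In every other case, $\frac1{200}\log_2m<k^*\le\lceil\log_2m\rceil$. $\square$

**Theorem 3.** Fix a finite nonempty set $U$ of positive integers, and let $S=\{m-t:t\in U\}$. As $m\to\infty$,
$$\ell_1=\Big(\max_{t\in U}c(t)\Big)\log_2m+O(1),\qquad c(t)=\begin{cases}t/2&t\text{ even},\\ \lfloor t/3\rfloor&t\text{ odd},\end{cases}$$
where the $O(1)$ term depends only on $U$. Linear codes attain this length. $\square$

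For example, users who miss eight messages cost about $4\log_2m$ bits, whereas users who miss nine cost about $3\log_2m$ bits.

**Remark 1.** The window in Theorem 1 is nonempty only when $u\ge2^{200k}$, and we have not optimized the constant $200$. Its relative width does have to decay exponentially in $k$. Indeed, suppose $s\ge(1+1/q)u+q$. Repeating each point of the projective line at least $\lceil(u+1)/q\rceil$ times gives a linear code of length $s+1$, dimension $2$ and distance greater than $u$. Each user misses between $1$ and $u$ of the first $s+1$ messages, so their syndrome is a valid code of length $s-1$. $\square$

Section III-A gives the codes, and Sections III-B and III-C give the two ingredients of the converse. Section III-D treats a single side information size near the critical case. Section III-E deduces Theorems 1 and 2, and Section III-F completes Theorem 3.

### A. Achievability

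The schemes of [2], [3] send either $s+1$ uncoded messages or, when $q\ge m$, the $u$ syndrome symbols of a Reed–Solomon code. When $u=1$, the sum of all messages suffices for every $k$. We use three further codes.

1) *Difference code, for $u\le s$.* Send $w_i+w_{s+1}$ for $i\in[s]$. Every user knows at least one of the first $s+1$ messages and misses at least one, and it recovers them all. The length is $s$.

2) *Pair code, for $|S|=1$, $u$ odd and $u<s$.* Split the messages into $\lceil m/2\rceil$ groups of size two, one of them a singleton if $m$ is odd. Let $\sigma_j$ be the sum of group $j$, and send $\sigma_1+\sigma_j$ for $j\ge2$. Since $u<m/2$, every user knows some group entirely and so learns every $\sigma_j$. Since $u$ is odd, some group contains exactly one message that the user misses, and the user decodes it. The length is $\lceil m/2\rceil-1$.

3) *BCH code, for Theorem 3.* Let $j=\max_{t\in U}c(t)$. The even-weight subcode $\mathcal K$ of a shortened binary BCH code has length $m$, distance at least $2j+2$, and redundancy at most $j\lceil\log_2(m+1)\rceil+1$ [13]. Send the syndrome. A user who misses a set $T$ can decode any index of $T$ that lies outside the supports of all words of $\mathcal K$ supported in $T$.

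If $|T|$ is even, then $|T|\le2j$, so no nonzero word is supported in $T$. If $|T|$ is odd, then $|T|\le3j+2$. Distinct nonzero words $x,y\in\mathcal K$ satisfy
$$2\,|\mathrm{supp}\,x\cup\mathrm{supp}\,y|=\mathrm{wt}(x)+\mathrm{wt}(y)+\mathrm{wt}(x+y)\ge6j+6.$$
So at most one nonzero word is supported in $T$. Its weight is even, and hence it does not cover $T$.

These codes prove all the upper bounds in Theorems 1–3.

### B. Converse Main Ingredient 1: Blind Sets

Let $C\subseteq\Sigma^V$ be nonempty, with $|V|=n$. Its *redundancy* is $\rho(C)=n-\log_q|C|$. We use the following terms.

- A *difference set* of $C$ is a set $\{i:x_i\ne y_i\}$ with $x,y\in C$.
- An *atom* is an inclusion-minimal nonempty difference set.
- A *blind set* is a union of difference sets, possibly empty.
- $C$ is *$t$-free* if it has no blind set of size $t$.

Complements of blind sets play the role of the blocks in [3].

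**Claim 1.** A valid code with $L$ bits yields a set $C\subseteq\Sigma^m$ with $\rho(C)<(L+1)/k$ that is $t$-free whenever $m-t\in S$.

**Example 1.** Take the pair code with $m=8$, $S=\{5\}$ and $k=1$, and let $C$ be its kernel. A difference set either is a union of pairs or meets all four pairs, so $C$ is $3$-free. The length $u=3$ is attained although no binary $[8,5,4]$ MDS code exists. $\square$

We modify $C$ in three ways. To *shorten* $C$ to $X\subseteq V$, keep the words that take a most frequent value outside $X$, and restrict them to $X$. To *puncture* an atom, delete its coordinates. To add $\delta$ *dummies*, form $C\times\Sigma^\delta$.

**Claim 2.**

(a) Shortening does not increase the redundancy and creates no new difference sets.

(b) Puncturing an atom $K$ divides the size by at most $q$. If $C$ is $t$-free and $|K|\le t$, the result is $(t-|K|)$-free.

(c) If $C$ is $t'$-free for all $t'\in[t-\delta:t]$, then $C\times\Sigma^\delta$ is $t$-free and has the same redundancy.

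The alphabet size enters through a form of the Plotkin bound.

**Claim 3.** Every $X\subseteq V$ with $|X|>\rho(C)+1$ contains a nonempty difference set of size at most $(1-q^{-2})|X|$.

### C. Converse Main Ingredient 2: Sets of High Rate

The next claim is the usual Delsarte–Hoffman eigenvalue argument, in counting form.

**Claim 4.** Let $B\subseteq\{0,1\}^n$ have density $\beta=|B|/2^n>0$, and let $b\in[2:n]$ be even. Then the number of difference sets of $B$ of size $b$ is at least
$$\beta\binom nb-\frac{(4bn)^{b/2}}{b!}.$$

We combine it with two published theorems about a family $\mathcal F$ of $b$-subsets of $[n]$.

- *Ray-Chaudhuri and Wilson [11].* If the intersections of distinct members have at most $j\le b$ different sizes, and $n\ge2b$, then $|\mathcal F|\le\binom nj$.
- *Frankl and Füredi [12].* For fixed $b>a\ge0$, if no two members share exactly $a$ elements, then $|\mathcal F|=O(n^{\max\{a,\,b-a-1\}})$.

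The first of these gives a statement that is uniform in all parameters.

**Claim 5.** If $t\ge2$, $n\ge q^{36}t$ and $C\subseteq\Sigma^n$ has $\rho(C)\le2t$, then $C$ is not $t$-free.

### D. Converse for the Near-Critical Case

**Proposition 1.** Let $m=2u+\Delta$, where $u$ and $\Delta$ are integers with $1\le\Delta\le q^{-162}u$. Let $C\subseteq\Sigma^m$ be $u$-free. Then $\rho(C)\ge u+\Delta$ if $u$ is even, and $\rho(C)\ge\lceil m/2\rceil-1$ if $u$ is odd.

The proof punctures large atoms for as long as it can. Either Claim 5 then applies, or there are many small atoms. Unions of small atoms can be adjusted to size exactly $u$ unless the coordinates come in pairs. For odd $u$ there is no room for the pairs, and for even $u$ they cause no obstruction.

*Proof.* Suppose the bound fails. Put $s=u+\Delta$, so that $\rho(C)<s$ in both cases. Set
$$\theta=q^{-3},\qquad\lambda=q^{41},\qquad g=q^{-39}u.$$
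Since $u\ge q^{162}$ and $q\geq 2$,
$$\Delta\le g/4,\qquad u/\lambda\le g/4,\qquad\lambda^3\le g,\qquad10g\le\theta u,\qquad2\theta\le q^{-2}.$$

**Step 1: Large atoms.** Start with $C'=C$ and $t=u$. As long as $t>q^{-36}u$ and $C'$ has an atom $K$ with $\lambda<|K|\le(1-\theta)t$, puncture $K$ and replace $t$ by $t-|K|$.

Suppose this stops after $i$ steps. Then $i\le u/\lambda\le g/4$ and $t>\theta q^{-36}u=g$. By Claim 2(b), $C'$ is $t$-free, it has $n=s+t\le m-\lambda i$ coordinates, and
$$\log_q|C'|\ge m-\rho(C)-i>u-i.\tag{1}$$
Thus $\rho':=\rho(C')<t+\Delta+i$, and so $\rho'+2\le t+g$.

If $t\le q^{-36}u$, then $n\ge q^{36}t$ and $\rho'\le2t$, which contradicts Claim 5. Hence $g<\theta t$, and $C'$ has no atom with size in $(\lambda,(1-\theta)t]$.

**Step 2: Small atoms.** By Claim 3, every set of $\lfloor\rho'\rfloor+2$ coordinates of $C'$ contains an atom of size at most $(1-2\theta)(1+\theta)t\le(1-\theta)t$. By Step 1, that atom has size at most $\lambda$.

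Let $R$ be an inclusion-minimal set meeting every atom of $C'$ of size at most $\lambda$, and let $r=|R|$. Its complement contains no such atom, so $n-r\le\rho'+1$. By (1), $r\ge m-\rho(C)-i-1$. Since $r$ is an integer,
$$r\ge u-i\ge t,\qquad 3r-n\ge u-3i-\Delta\ge u-g.\tag{2}$$
If $u$ is odd, the assumption $\rho(C)<\lceil m/2\rceil-1$ gives $r\ge\lfloor m/2\rfloor+1-i$, and therefore
$$2r>m-2i\ge n.\tag{3}$$

By minimality, each $v\in R$ has an atom $K_v$ with $|K_v|\le\lambda$ and $K_v\cap R=\{v\}$. Define its *private part*
$$P_v=K_v\setminus\bigcup_{v'\in R\setminus\{v\}}K_{v'}.$$
The sets $P_v$ are disjoint, and $v\in P_v$. The next claim uses an absorption argument: a few small private parts are held in reserve to correct the size of a union at the end.

**Claim 6.** Let $J$ be a blind set of $C'$ with $|J|\le t-g$. Suppose that at least $g$ indices $v\in R\setminus J$ have $|P_v|\le2$. Then $|P_v\setminus J|\ne1$ for every $v\in R$.

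**Step 3: Odd $u$.** Since $\sum_v|P_v|\le n$, at least $(3r-n)/2\ge g$ indices have $|P_v|\le2$. Claim 6 with $J=\emptyset$ shows that no $P_v$ is a singleton. Hence $n\ge2r$. For odd $u$, this contradicts (3).

**Step 4: Pairs.** Now let $u$ be even. From $n\ge2r$ and (2),
$$t=n-s\ge u-2i-\Delta\ge u-g.$$
Call $P_v$ a *pair* if it has two elements, and let $p$ be the number of pairs. All other private parts have at least three elements, so $p\ge3r-n\ge u-g$. Also $p\le m/2<s$. Thus $h:=s+1-p$ satisfies $1\le h\le2g\le p$.

Choose any $h$ pairs. Let $X$ consist of these pairs together with one point from each other pair. Then $|X|=s+1>\rho(C)+1$. Apply Claim 3 to the *original* set $C$. It gives a nonempty difference set $J\subseteq X$ of $C$ with
$$|J|\le(1-2\theta)(s+1)\le(1-\theta)u\le t-g.$$
The set $J$ avoids all punctured coordinates, so it is also a difference set of $C'$. At least $p-|J|\ge\theta u-g\ge g$ indices $v\in R\setminus J$ have $|P_v|=2$. By Claim 6, $J$ meets no pair in exactly one point. It is therefore a union of some of the $h$ chosen pairs.

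**Step 5: Even $u$.** Call a nonempty collection of pairs *good* if its union is a difference set of $C$. By Step 4, any $h$ pairs contain a good collection. Let $\mathcal R$ be an inclusion-minimal collection of pairs meeting every good collection, and let $\mathcal T$ consist of the remaining pairs. Then $|\mathcal T|<h\le2g$. For each $P\in\mathcal R$, choose a good collection $\mathcal J_P$ with $\mathcal J_P\cap\mathcal R=\{P\}$.

Select at most $|\mathcal T|$ of the $\mathcal J_P$ so as to cover every pair of $\mathcal T$ that occurs in some $\mathcal J_P$. Their union has at most $2|\mathcal T|\le u/2$ pairs. Add the other $\mathcal J_P$ one at a time. Each adds exactly one pair, and the final union has at least $|\mathcal R|\ge u-3g\ge u/2$ pairs. At some stage there are exactly $u/2$ pairs. They form a blind set of $C$ of size $u$, a contradiction. $\blacksquare$

### E. Converse for the Complete–$[s_{\min}:s_{\max}]$ PICOD

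Take a valid code with $L$ bits, and let $C$ be as in Claim 1. It is $t$-free for all $t\in[m-s:u]$.

If $|S|=1$, let $u'=u$. Otherwise let $u'$ be the even number among $u-1$ and $u$. In both cases $u'\ge m-s$. Add $s+u'-m$ dummies. By Claim 2(c), we obtain a $u'$-free set $\widetilde C$ on $s+u'$ coordinates with
$$\rho(\widetilde C)<(L+1)/k.\tag{4}$$

*1) Proof of Theorem 1.* Here $\Delta=s-u'$ satisfies
$$1\le\Delta\le2(s-u)\le2q^{-200}u\le q^{-162}u'.$$
By Proposition 1, $\rho(\widetilde C)\ge\ell$, where $\ell$ is the integer stated in the theorem. By (4), $L+1>k\ell$, and hence $L\ge k\ell$. $\blacksquare$

*2) Proof of Theorem 2.* Outside the three listed cases, $s>u\ge2$. Suppose that $L=ku$. Then $C$ and $\widetilde C$ have redundancy less than $u+1\le2u$. Since $C$ is $u$-free, Claim 5 gives $m<q^{36}u$.

Now let
$$\Delta=\begin{cases}1&u\text{ even},\\2&u\text{ odd and }|S|\ge2,\\3&u\text{ odd and }|S|=1.\end{cases}$$
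In each case $s\ge u'+\Delta$, so $\widetilde C$ can be shortened to a $u'$-free set on $2u'+\Delta$ coordinates. If $\Delta\le q^{-162}u'$, Proposition 1 would give redundancy at least $u+1$ in each case, which is impossible. Hence $u'<\Delta q^{162}$, and so $u\le3q^{162}$. It follows that $m<3q^{198}<2^{200k}$. $\blacksquare$

### F. Converse for One-Bit Messages

Fix $t\in U$ with $t\ge2$. Claim 1 gives a $t$-free set $C\subseteq\{0,1\}^m$ of density $\beta>2^{-L-1}$. It suffices to show that $\beta=O(m^{-c(t)})$.

If $t$ is even, $C$ has no difference set of size $t$. Claim 4 with $b=t$ gives $\beta=O(m^{-t/2})$.

If $t$ is odd, put $j=\lfloor t/3\rfloor\ge1$ and
$$(b,a)=\begin{cases}(2j,\ j)&t=3j,\\(2j,\ j-1)&t=3j+1,\\(2j+2,\ j+2)&t=3j+2.\end{cases}$$
In each case $b$ is even, $2b-a=t$, and $\max\{a,b-a-1\}=b-j\ge b/2$. Two difference sets of size $b$ sharing exactly $a$ elements would have a union of size $t$. By the Frankl–Füredi theorem, $C$ therefore has $O(m^{b-j})$ difference sets of size $b$. Claim 4 gives $\beta\binom mb=O(m^{b-j})$, that is, $\beta=O(m^{-j})$. This proves Theorem 3. $\blacksquare$

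## IV. Conclusion

Pliability does not remove the need for a large alphabet in the consecutive complete–$S$ PICOD. Apart from the cases listed in Theorem 2, the length $\min\{s+1,u\}$ needs messages of order $\log m$ bits. For fixed message size we found the exact length just beyond the critical case. For one-bit messages we also found it, up to an additive constant, when users miss boundedly many messages. In both regimes the answer depends on parity.

The range between these regimes remains open. It includes $S=[m-u:m-1]$ with $u$ proportional to $m$, where the question becomes that of the best rate of a binary code of given relative distance.

## Appendix

### A. Proof of Claim 1

At least $(1-\epsilon)q^m>q^m/2$ message vectors are decoded correctly by all users. Let $C$ be a largest set of such vectors that share a codeword. Then $|C|>q^m2^{-L-1}$.

Suppose that $T$ is a blind set whose complement $A$ is a user. Since $d_A\in T$, there are $x,y\in C$ that agree on $A$ and differ at $d_A$. User $A$ has the same observation for both, so it errs on one of them. This contradicts the choice of $C$.

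### B. Proof of Claim 2

(a) At least $|C|q^{-(n-|X|)}$ words are kept, and they agree outside $X$.

(b) By minimality of $K$, two distinct words that agree outside $K$ differ at every coordinate of $K$. So at most $q$ words have the same image. If $D$ is a difference set of the image, then $D\cup K$ is the union of $K$ and a difference set of $C$. A blind set of the image of size $t-|K|$ thus gives a blind set of $C$ of size $t$.

(c) A blind set of $C\times\Sigma^\delta$ consists of a blind set of $C$ and at most $\delta$ new coordinates. The redundancy is unchanged by its definition.

### C. Proof of Claim 3

Shortening to $X$ leaves at least $q^{|X|-\rho(C)}>q$ words. Choose $q+1$ of them. At every coordinate, some two agree. Hence one of the $\binom{q+1}2\le q^2$ pairs of words agrees in at least $|X|/q^2$ coordinates.

### D. Proof of Claim 4

Let $\hat f(z)=2^{-n}\sum_{x\in B}(-1)^{x\cdot z}$. By Parseval's identity, $\pi(z)=\hat f(z)^2/\beta$ is a probability distribution, and $\pi(0)=\beta$. For $x$ uniform in $B$,
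$$\Pr[x+v\in B]=\sum_z\pi(z)(-1)^{v\cdot z}.$$
Sum this over all $v$ of weight $b$. The number of difference sets of size $b$ is then at least
$$\frac1{b!}\sum_z\pi(z)\,Q_b\big(n-2\,\mathrm{wt}(z)\big),$$
where $Q_b/b!$ is the Krawtchouk polynomial in the variable $y=n-2\,\mathrm{wt}(z)$. These polynomials satisfy $Q_0=1$, $Q_1=y$ and $Q_{j+1}=yQ_j-j(n-j+1)Q_{j-1}$ [13].

Thus $Q_b$ is the characteristic polynomial of a symmetric tridiagonal $b\times b$ matrix with zero diagonal and off-diagonal entries at most $\sqrt{bn}$. Its roots are real, are symmetric about zero, and have absolute value at most $2\sqrt{bn}$. Write $Q_b(y)=\prod_{j=1}^{b/2}(y^2-y_j^2)$. If this is negative, then $y^2<4bn$, so every factor has absolute value at most $4bn$. Hence $Q_b\ge-(4bn)^{b/2}$ everywhere. The term $z=0$ contributes $\beta\binom nb$, and the claim follows.

### E. Proof of Claim 5

At each coordinate, independently choose a uniformly random ordered pair of distinct symbols. The expected density of $C$ in the resulting binary cube is $q^{-\rho(C)}$. So there is a set $B\subseteq\{0,1\}^n$ of density at least $2^{-2kt}$ whose difference sets are all difference sets of $C$.

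Shorten $B$ to any set $X$ of $n'\ge n/2$ coordinates. The density $\beta$ is still at least $2^{-2kt}$. For even $b\in[t/6,t]$, we have $n'/(16b)\ge2^{36k-5}\ge2^{31k}$. Since $n'\ge2b$ and $kt\ge2$,
$$\frac{\beta\,b!\binom{n'}b}{(4bn')^{b/2}}\ge\beta\Big(\frac{n'}{16b}\Big)^{b/2}\ge2^{-2kt+31kt/12}>2.$$
By Claim 4, the number of difference sets of size $b$ inside $X$ exceeds
$$\frac{(4bn')^{b/2}}{b!}\ge\binom{n'}{b/2}.\tag{5}$$
If $t$ is even, take $b=t$ and we are done.

If $t$ is odd, take $b=2\lceil t/12\rceil$ and $X=[n]$. There are only $b/2$ even numbers in $[0:b-1]$. By (5) and the Ray-Chaudhuri–Wilson theorem, two difference sets of size $b$ have an odd intersection. Their union $K$ has odd size at most $2b-1$.

If $t\le11$, then $|K|=3$, which settles $t=3$. If $t\ge13$, then $|K|<t/3+3$. So for every odd $t\ge5$, the number $t-|K|$ is even and lies in $[t/6,t]$. Apply (5) to $X=[n]\setminus K$ to get a difference set of that size. Together with $K$, it forms a blind set of size $t$.

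### F. Proof of Claim 6

Suppose that $|P_{v_0}\setminus J|=1$. We construct a blind set of $C'$ of size $t$.

For each $v\in R$, choose $H_v\subseteq R\setminus\{v\}$ with $|H_v|\le\lambda-1$ such that the sets $K_z$, $z\in H_v$, cover $K_v\setminus P_v$. At least $g-\lambda\ge2\lambda^2$ indices $v\in R\setminus(J\cup H_{v_0}\cup\{v_0\})$ have $|P_v|\le2$. Form a graph on these indices by joining each $v$ to those that lie in $H_v$. Its average degree is at most $2\lambda-2$, so it has an independent set $G$ of size $\lambda$.

Put
$$H=\Big(\bigcup_{v\in G\cup\{v_0\}}H_v\Big)\setminus\{v_0\},\qquad Y=J\cup\bigcup_{z\in H}K_z.$$
Then $H\cap G=\emptyset$ and $|Y|\le|J|+\lambda^3\le t$. Moreover,
$$K_v\setminus P_v\subseteq Y\quad\text{for all }v\in G\cup\{v_0\}.\tag{6}$$
Removing $v_0$ from $H$ does not affect (6). Indeed, for $v\ne v_0$, a point of $K_v\cap K_{v_0}$ lies in $K_{v_0}\setminus P_{v_0}$, which is covered using $H_{v_0}\subseteq H$.

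Add to $Y$ the sets $K_v$ with $v\in R\setminus(G\cup\{v_0\})$, one at a time. Stop if the next addition would make the size exceed $t$. At the end, $|Y|\le t$ and $Y\cap G=\emptyset$. Also, either $|Y|>t-\lambda$ or $Y\supseteq R\setminus(G\cup\{v_0\})$.

Next add the $\lambda$ sets $K_v$ with $v\in G$, one at a time. By (6), each adds one or two points. After all of them, the size is at least $\min\{t+1,r-1\}$, which is at least $t-1$ by (2). So at some stage, possibly before the first of these additions, the size is $t-1$ or $t$.

If it is $t-1$, add $K_{v_0}$ at that stage. By (6), and because no other $K_v$ meets $P_{v_0}$, this adds only the single point of $P_{v_0}\setminus J$. Either way we obtain a blind set of size $t$, although $C'$ is $t$-free.
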